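# Approximation Schemes for Adaptive Wide-Area Mapping of Log-Gaussian Fields

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mapping a field with hotspots calls for robot paths that respond to the measurements. The *Multi-robot Adaptive Sampling Problem* (MASP) of Low, Dolan, and Khosla describes the best such paths for a log-Gaussian field, but existing near-optimal solvers take time exponential in the number of stages. This paper removes the exponential dependence on a square grid of $N$ cells, assuming that the log-field has a bounded mean, a well-conditioned covariance, and decaying correlations. We first show that the wide-area route need not be adaptive. For a fixed team size, fixing in advance every crossing between $r\times r$ blocks adds only $O(\sqrt{(\log r)/r})$ to the mean-squared error per cell. We then give, for each fixed $\varepsilon>0$, an algorithm whose policy is within $\varepsilon$ per cell of the best fully adaptive policy that samples a new cell at every step. The computed policy obeys the same travel budgets, moves one robot at a time, and makes at most $\varepsilon N$ revisits. For any horizon, the planning time is polynomial in $N$ for one robot and quasi-polynomial for every fixed team size.

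## Categories and Subject Descriptors

F.2.2 [**Nonnumerical Algorithms and Problems**]: routing and layout; G.3 [**Probability and Statistics**]: stochastic processes; I.2.9 [**Robotics**]: autonomous vehicles

## General Terms

Algorithms, Theory

## Keywords

adaptive sampling, log-Gaussian process, non-myopic path planning, approximation scheme, causal transport

## 1. INTRODUCTION

A robot team that maps plankton or ore must cover a wide area and also sample closely around the hotspots it finds. Low, Dolan, and Khosla [12] formulated this task as MASP. They showed that planning reduces to a deterministic problem for a Gaussian process, whereas for a log-Gaussian process ($\ell$GP) it depends on the observed values. The resulting dynamic program has a state space that grows exponentially with the number of stages.

Can a near-optimal adaptive policy be computed, or even written down, when the survey is long? This paper shows that it can, for regular fields on a grid. The error is $\varepsilon$ per cell against the best policy that never revisits a cell, and the computed policy is allowed a few revisits. We relate this result to earlier work under four headings.

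**Exponential vs. Polynomial Planning Time** The bounding approximations of [12, 13] and the $\epsilon$-optimal planner of [10] search a tree of future observations. Their anytime versions report bounds but may need exponential time to close them. Our planning time is polynomial for one robot and quasi-polynomial for a fixed team.

**Approximation Factors vs. Approximation Schemes** Efficient adaptive planners have guarantees that depend on an adaptivity gap [14], require adaptive submodularity [7], or lose polylogarithmic factors on an explicit list of scenarios [17]. We assume no submodularity, and our error can be made arbitrarily small without extra travel. To our knowledge, this is the first approximation scheme for MASP.

**Adaptive vs. Non-Adaptive Routing** Constant-factor algorithms are known for non-adaptive mapping of Gaussian fields [15], and approximation schemes for deterministic Euclidean routing [1, 3]. Such schemes freely reorder the pieces of a tour. An adaptive tour cannot be freely reordered, because a decision may use a sample taken on a much earlier pass. We borrow the quadtree dynamic program of [1] and preserve these dependencies by a separate argument.

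**Wide-Area Coverage vs. Hotspot Sampling** MASP optimizes both tasks together. We prove that they separate by scale: the route between blocks can be fixed beforehand, and only the moves within blocks need feedback.

Section 3 proves this separation by steering a simulated field along a fixed route. The steering uses Talagrand's inequality [16] in a causal form, as in [2], with an adaptive order of coordinates; a related online idea appears in [6]. Section 4 uses a separator theorem [9] to split the route into short independent threads, which can be executed by repeating one tour many times. Section 5 computes that tour.

## 2. MULTI-ROBOT ADAPTIVE SAMPLING ON A GRID

### 2.1 Terminology and Notation

Let $\mathcal X=\{0,\ldots,S-1\}^2$ and $N=S^2$, where $S$ is a power of two.¹ Distances are Manhattan distances. A *square* always means a square of the quadtree of $\mathcal X$.

The field is $Y_x=e^{Z_x}$, where $Z$ has the known law $P_0=\mathcal N(\mu,\Sigma)$. Let $\Sigma_r$ be $\Sigma$ with all entries between different squares of side $r$ set to zero. We assume fixed constants $M,\lambda,\Lambda,D>0$ such that:

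- **(A1)** $|\mu_x|\le M$ for all $x$.
- **(A2)** The eigenvalues of $\Sigma$ lie in $[\lambda,\Lambda]$.
- **(A3)** $\|\Sigma-\Sigma_r\|_F^2\le DN(\log r)/r$ for every power of two $r$ with $2\le r\le S$.

For example, (A2) and (A3) hold for an exponentially decaying kernel of fixed length scale plus a nugget. Stationarity is not required. The letter $C$ denotes constants that depend only on $M,\lambda,\Lambda,D$ and the team size $k$.

¹ For other sizes, pad the grid with independent cells of weight zero that may not be sampled, and project any steps outside the original grid back onto it.

### 2.2 Problem Formulation

The $k$ robots start at given distinct cells, which they sample. At each stage, a policy uses all the data so far to move one robot to an adjacent cell and sample it, or to stop. Each robot may make at most $n\le N$ steps. This is the strictly adaptive MASP of [12, Section 3], which subsumes simultaneous and batched moves.

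Given weights $\omega_x\in[0,1]$, the loss of a policy $\pi$ is

$$V(\pi)=\mathbb E\sum_{x\in\mathcal X}\omega_x\operatorname{var}[Y_x\mid\text{data collected by }\pi].$$

No predictor based on these data has a smaller weighted mean-squared error.

A step into a cell that some robot has already visited is a *revisit*. MASP selects a new location at each stage, so our benchmark $V^*$ is the infimum of $V(\pi)$ over policies with no revisits. We call these policies, and their runs, *simple*. Running times count arithmetic operations.

### 2.3 Main Results

THEOREM 2.1. *Assume (A1)–(A3). For every power of two $r$ with $2\le r\le S$, there is a simple policy $\pi$ with*

$$V(\pi)\le V^*+CN\sqrt{(\log r)/r}$$

*whose steps between squares of side $r$ are fixed in advance. That is, the robot, the two cells, and the stage of each such step do not depend on the data.*

THEOREM 2.2. *Assume (A1)–(A3), and fix $k$ and $\varepsilon\in(0,1/2)$. A deterministic algorithm computes a policy $\pi$ with at most $n$ steps per robot, at most $\varepsilon N$ revisits on every run, and*

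$$V(\pi)\le V^*+\varepsilon N .$$

*For $k=1$, it takes time $f(\varepsilon)N^{O(\varepsilon^{-5}\log^2(1/\varepsilon))}$. For $k\ge2$, it takes time $\exp((\log N)^{O(1)})$, where the constants depend on $k$ and $\varepsilon$. The constants in both bounds may depend on $M,\lambda,\Lambda,D$. The policy can be executed in polynomial time.*

The additive bound gives relative guarantees for both objectives of [12]. Let $U(\pi)=\sum_x\omega_x\operatorname{var}[Y_x]-V(\pi)$ be the reward, and let $U^*$ be its supremum over simple policies.

COROLLARY 2.3. *Let $\omega\equiv1$ and fix $c\in(0,1)$. With $\varepsilon$ rescaled by a constant, the algorithm achieves $V(\pi)\le(1+\varepsilon)V^*$ if $k(n+1)\le(1-c)N$, and $U(\pi)\ge(1-\varepsilon)U^*$ if $n\ge cN$.*

PROOF. It suffices to show that $V^*$ and $U^*$, respectively, are $\Omega(N)$.

Let $\hat\mu_x$ be the final posterior mean of $Z_x$. At an unsampled cell, $Z_x$ has posterior variance at least $\lambda$, so $Y_x$ has posterior variance at least $\lambda e^{2\hat\mu_x}$. Chebyshev's inequality gives $\Pr(\hat\mu_x<-M-\sqrt{2\Lambda/c})\le c/2$. In the first case, at least $cN$ cells are unsampled, so $V^*=\Omega(N)$.

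In the second case, follow a Hamiltonian cycle of the grid. Some robot can visit at least $\min(n,N/k)$ cells without meeting another start cell. Each has prior variance at least $\lambda e^{-2M}$. ∎

## 3. LOCALIZING ADAPTIVITY

In this section, *blocks* are squares of side $r$. We write $\delta=\sqrt{(\log r)/r}$ and $P_r=\mathcal N(\mu,\Sigma_r)$. Under $P_r$, the blocks are independent.

### 3.1 Schedules and Itineraries

An *operation* takes a set of robots from specified start cells to specified end cells. A *schedule* is a sequence of operations in which each robot starts each of its operations where it ended the previous one.

We repeatedly use the following **merging rule**. Suppose that we have disjoint zones of cells, and that each operation either lies in one zone or is a single step between zones. The steps into and out of a zone divide time into intervals. Merge the zone's operations in each interval into one operation, placed at the end of the interval. The robots involved stay in the zone throughout that interval. So the result is again a schedule, and it preserves the order of each robot's actions and of each zone's operations.

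A *track* in a block $B$ specifies a robot, a start cell, an end cell, and a number of steps less than $r^2$. An *atom* is a nonempty set of tracks in $B$ for distinct robots. To execute it, the robots sample their start cells. They then move one at a time within $B$, sampling as they go, until each has made its steps and reached its end cell.

An *itinerary* is a list of at most $8r+1$ atoms in $B$. Its execution must visit no cell twice, except that a track may start where a track of an earlier atom ended. It is *feasible* if such an execution exists. The number of cells sampled is determined by the itinerary. A block has at most $\exp(Cr\log r)$ itineraries.

A simple run enters and leaves each cell at most once, so it crosses the boundary of a block at most $8r$ times. Apply the merging rule with blocks as zones. For each interval in which a block is occupied, record one track for each robot present. This turns the run into a schedule of atoms and single steps, with a feasible itinerary $I_B$ in each block.

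A *block policy* executes an itinerary using only the values sampled in $B$, and always chooses steps that leave the itinerary completable. Its loss is the expected weighted posterior variance in $B$ given those values. Let $v_B(I)$ be the infimum of this loss for itinerary $I$. Then $0\le v_B(I)\le Cr^2$.

### 3.2 Causal Transport

The next lemma lets a policy run on a simulated field that is computed online from the real one.

LEMMA 3.1. *Let $Z\sim P=\mathcal N(\mu,\Gamma)$ with $0\prec\Gamma\preceq\Lambda I$. Let $P'$ satisfy $\mathrm{KL}(P'\|P)<\infty$, and let $\pi$ be an adaptive rule for reading cells. There is a function $Z'$ of $Z$ such that $Z'\sim P'$ and*

$$\mathbb E\|Z'-Z\|^2\le2\Lambda\,\mathrm{KL}(P'\|P).$$

*Moreover, the run of $\pi$ on $Z'$ can be computed online by reading $Z$ at the same cells.*

PROOF. Extend $\pi$ to read every cell exactly once. On input $z$, let its order be $x_1,\ldots,x_N$. Let $\xi_t(z)$ be $z_{x_t}$ standardized by its conditional mean and variance under $P$, given the earlier readings. Then $z=\mu+A\xi(z)$, where $A$ is the Cholesky factor of $\Gamma$ for this order. In particular, $AA^\top=\Gamma$.

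The map $\xi$ is a Borel bijection, since it can be inverted one reading at a time. It carries $P$ to the standard Gaussian law $\gamma$. So it carries $P'$ to a law $\nu$ with $\mathrm{KL}(\nu\|\gamma)=\mathrm{KL}(P'\|P)$.

Talagrand's inequality [16] states that the increasing map from $\mathcal N(0,1)$ to a law $q$ has mean squared displacement at most $2\,\mathrm{KL}(q\|\mathcal N(0,1))$. Apply it to the successive conditional laws of $\nu$ and use the chain rule. This gives a map $\Psi$ carrying $\gamma$ to $\nu$, with $\Psi_t(g)$ depending only on $g_1,\ldots,g_t$, such that

$$\mathbb E_\gamma\|\Psi(g)-g\|^2\le2\,\mathrm{KL}(P'\|P).$$

Now proceed online. When $\pi$ requests $x_t$, read $Z_{x_t}$ and standardize it under $P$, given the earlier real readings, to obtain $g_t$. Give $\pi$ the value $Z'_{x_t}$ for which $\xi_t(Z')=\Psi_t(g)$.

Each $x_t$ is determined by earlier real readings, so $g\sim\gamma$. Hence $Z'\sim P'$. Both fields are read in the same order, so $Z'-Z=A(\Psi(g)-g)$. The bound follows from $\|A\|^2\le\Lambda$. ∎

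If $P'$ is Gaussian, then $Z'_{x_t}$ is its conditional mean under $P'$ plus $g_t$ times its conditional standard deviation. In that case the simulation needs only kriging.

We need two estimates. First, (A2) and (A3) give

$$\mathrm{KL}(P_0\|P_r)+\mathrm{KL}(P_r\|P_0)=\tfrac12\operatorname{tr}\!\big[\Sigma_r^{-1}(\Sigma-\Sigma_r)\Sigma^{-1}(\Sigma-\Sigma_r)\big]\le C\delta^2N. \tag{1}$$

Second, let each of $Z,Z'$ have law $P_0$ or $P_r$, let $Y'_x=e^{Z'_x}$, and let a predictor satisfy $\mathbb E\hat Y_x^4\le C$. Then

$$\mathbb E\sum_x\omega_x(Y_x-\hat Y_x)^2\le\mathbb E\sum_x\omega_x(Y'_x-\hat Y_x)^2+C\sqrt{N\,\mathbb E\|Z-Z'\|^2}. \tag{2}$$

Indeed, the two squares at $x$ differ by at most $|Z_x-Z'_x|(Y_x+Y'_x)|Y_x+Y'_x-2\hat Y_x|$, and Cauchy–Schwarz applies. Any conditional expectation of $Y'_x$ satisfies the moment condition.

LEMMA 3.2.

*(a) Some simple run, with at most $n$ steps per robot, has itineraries satisfying $\sum_Bv_B(I_B)\le V^*+C\delta N$.*

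*(b) Take a schedule of atoms and single steps whose atoms in each block form a feasible itinerary, and block policies with losses $u_B$. Then some policy follows this schedule and has loss at most $\sum_Bu_B+C\delta N$. Any block may be declared blind. A blind block follows a fixed execution, its samples are not used, and $u_B\le Cr^2$ is its weighted prior variance.*

PROOF. (a) Choose a simple policy $\pi$ with $V(\pi)\le V^*+\delta N$. Let $\mathbf I=(I_B)_B$ be its random family of itineraries under $P_0$. Its entropy satisfies

$$H(\mathbf I)\le (N/r^2)\,Cr\log r=C\delta^2N.$$

Let $P^{\mathbf i}$ be $P_0$ conditioned on $\mathbf I=\mathbf i$. Then

$$\sum_{\mathbf i}\Pr(\mathbf i)\,\mathrm{KL}(P^{\mathbf i}\|P_r)=\mathrm{KL}(P_0\|P_r)+H(\mathbf I)\le C\delta^2N .$$

Draw $\mathbf i$ with these probabilities, independently of $Z\sim P_r$, and use Lemma 3.1 to simulate $Z'\sim P^{\mathbf i}$. Unconditionally, $Z'\sim P_0$. Let $\hat Y$ be the posterior mean that $\pi$ computes from its simulated data. By (2), it predicts $Y$ with error at most $V(\pi)+C\delta N$. Fix a value $\mathbf i$ of positive probability whose conditional error obeys the same bound.

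The simulated run almost surely has the itineraries $\mathbf i$. Fix $B$ and condition on $Z$ outside $B$, which is independent of $Z$ inside $B$. Up to a null set, the moves in $B$ now form a block policy. The predictor $\hat Y$ is a function of the values sampled in $B$. Its error in $B$ is therefore at least $v_B(i_B)$. Sum over blocks, and take any run with these itineraries.

(b) Under $P_r$, the block policies and their posterior means have total error $\sum_Bu_B$. Run them on a field $Z'\sim P_r$ simulated from the real field $Z\sim P_0$, reading only the cells sampled by atoms in non-blind blocks. Lemma 3.1, (1), and (2) give the bound. ∎

PROOF OF THEOREM 2.1. Apply part (b) to the schedule of the run in part (a), with nearly optimal block policies. The steps between blocks and the step counts of all atoms are fixed. The itinerary rules exclude revisits. ∎

Thus the coarse route carries too little information to need feedback. It remains to choose this route and the block policies.

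### 3.3 Computing Block Policies

LEMMA 3.3. *Given a feasible itinerary $I$, one can compute a block policy and an upper bound $u_B(I)$ on its loss, with $u_B(I)\le v_B(I)+\varepsilon$. The time is bounded independently of $N$.*

PROOF. Quantize each reading in $[-R,R)$ to intervals of width $\zeta$, and use one extra symbol for all other values. There are finitely many policies using quantized readings. The error of each, with its best predictor from those readings, is given by Gaussian integrals in dimension $r^2$. We enumerate the policies and evaluate the integrals numerically.

It remains to show that quantization loses little. Form $\tilde Z$ by redrawing each coordinate uniformly in its interval, and by using $0$ for the extra symbol. Take any block policy and truncate its posterior-mean predictor at $e^R$. Let $F(z,z')$ be its squared error for the field $z$ when it is run on $z'$. Running it on $\tilde Z$ is a randomized quantized policy with error $\mathbb EF(Z,\tilde Z)$.

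Outside the event $Z\in[-R,R)^B$, we have $F\le\sum_{x\in B}(e^{2Z_x}+e^{2R})$. This contribution tends to zero as $R\to\infty$. On the event:

- $|F(Z,\tilde Z)-F(\tilde Z,\tilde Z)|=O(\zeta)$;
- the densities of $\tilde Z$ and $Z$ differ by $O(\zeta)$, and $F$ is bounded;
- truncation does not increase $F(Z,Z)$.

These estimates are explicit and uniform over policies. Choose $R$ large and then $\zeta$ small, and fix the randomization at a value no worse than average. ∎

The same proof applies with the whole grid as the block and simple runs as the allowed executions. This settles instances of bounded size.

## 4. REORDERING THE ROUTE

The value of a block depends on the order of its atoms, which couples distant parts of a route. This section replaces the order constraints by the existence of a single tour with no prescribed order.

We prove Theorem 2.2 with $C\varepsilon$ in place of $\varepsilon$; rescaling then gives the statement. Choose the following parameters, taking $r,K,m,L$ to be the least powers of two that satisfy the bounds:

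$$\sqrt{(\log r)/r}\le\varepsilon\ \ (r\ge2),\qquad \eta=\varepsilon/r^2,\qquad w=3\lceil(r/\eta)^2\rceil,\qquad K\ge w/\eta,$$

$$m\ge\begin{cases}1/\eta&k=1,\\(\log N)/\eta&k\ge2,\end{cases}\qquad\theta=(1+m^4)^k,\qquad L\ge\theta^wKw/\eta .$$

So $L$ is constant for $k=1$ and polylogarithmic in $N$ otherwise. If $S<L$, the instance has bounded size. We therefore assume $S\ge L$.

### 4.1 Plans and Circuits

*Tiles* are squares of side $L$. The *lattice* of a square of side $s\ge L$ consists of its $m^2$ cells whose coordinates are multiples of $s/m$. Rounding down to this lattice moves a cell by less than $2s/m$.

- An *episode* is a nonempty schedule of atoms and single steps inside one tile. Its *type* records its robots and their start and end cells, rounded to the tile's lattice.
- A *thread* is a list of at most $w$ episodes in one tile. Its atoms in each block must form a feasible itinerary, and its number of steps must not exceed the number of cells its atoms sample. Its type is the list of its episode types. A tile has at most $\theta^w$ thread types.
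- A *bundle* consists of $K$ threads of the same type.
- A *plan* for a tile is a set of bundles with at most $18L$ episodes in total, such that no two threads have atoms in the same block.

The loss of a plan is the sum of the bounds $u_B(I_B)$ over the tile, using the empty itinerary for unused blocks. A plan contains $O(L^2)$ atoms and steps. Hence all plans for a tile can be listed in time $\exp(O(L^2\log L))$.

Choose one plan per tile. For each bundle and each position $p$ in its type, create one *job*, labeled with the type of the $p$th episode. There are at most $18N/(KL)$ jobs.

A *circuit* is a closed tour of the team that consists of transit steps and of every job exactly once, in any order. A job is treated as carrying its robots from their rounded start cells to their rounded end cells. The *cost* of a circuit is its number of transit steps.

### 4.2 Pipelining

LEMMA 4.1. *Suppose that the plans have total loss $u$, use at most $n$ steps of each robot, and have a circuit of cost at most $C\eta N/K$. Then one can construct a policy with at most $n$ steps per robot, at most $C\varepsilon N$ revisits, and loss at most $u+C\varepsilon N$.*

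PROOF. Move the robots to the start of the circuit and traverse it $K+w-1$ times. In lap $i$, serve job $p$ of a bundle by executing episode $p$ of thread $i-p+1$, if that thread exists. The robots walk from the rounded cells to the episode's actual start cells, and from its actual end cells to the rounded ones. If the thread does not exist, they simply walk to the rounded end cells.

Thread $j$ has its episodes executed in laps $j,j+1,\ldots$. Each block belongs to at most one thread, so its itinerary is executed in the correct order.

Each job is unserved in $w-1$ laps. The number $E$ of steps outside episodes therefore satisfies

$$E\le2kS+(K+w)\frac{C\eta N}{K}+\frac{18N}{L}\cdot\frac{4kL}{m}+\frac{18N}{KL}\cdot w\cdot2kL\le C\eta N.$$

The atoms sample at least as many distinct cells as the episodes have steps. So there are at most $E+k$ revisits.

Each robot makes at most $n+E$ steps, and the block it occupies after each step is fixed by the schedule. Declare blind every block that a robot occupies after its $j$th step for some $j>n$. There are at most $kE$ such blocks, which adds at most $Cr^2kE\le C\varepsilon N$ to the loss. Now omit all steps after each robot's $n$th. This affects no atom in a non-blind block and does not increase the number of revisits. Lemma 3.2(b) completes the proof. ∎

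### 4.3 Existence of Good Plans

Paths that do not cross can be separated into small groups that share no blocks. We use the following theorem of Lee [9]: *if a graph with $e$ edges is the intersection graph of connected vertex sets of a planar graph, then removing $O(\sqrt e)$ vertices leaves components that each have at most two thirds of its vertices.*

LEMMA 4.2. *Take $p$ vertex-disjoint grid paths, and join two of them if they meet a common block. Removing at most $C\eta p$ paths leaves components of at most $w/3$ paths.*

PROOF. We first bound the number of edges by the sampling method of [4]. Keep each path independently with probability $r^{-2}$. In each block met by exactly two kept paths, connect them by a shortest path within the block. Contracting the kept paths and these connections gives a planar graph. Its expected number of distinct edges is at most $3p/r^2$.

At most $r^2$ paths meet any block. So each original edge appears with probability at least $r^{-4}(1-r^{-2})^{r^2-2}\ge r^{-4}/3$. The original graph thus has at most $9r^2p$ edges. The same bound holds for every subfamily of paths.

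Replace each path by the union of the blocks it meets. These connected sets have the same intersection graph. By Lee's theorem, any component of size $p'$ has a balanced separator of size $Cr\sqrt{p'}$.

Recurse on components larger than $w/3$, as in [11], charging $Cr/\sqrt{p'}$ to each path of a component that is split. Component sizes decrease geometrically. Each path is therefore charged at most $Cr/\sqrt w\le C\eta$. ∎

A *direct move* takes one robot along a shortest path without using its samples.

LEMMA 4.3. *There are plans with total loss at most $V^*+C\varepsilon N$ and at most $n$ steps per robot. There is also a schedule $W$, consisting of all their episodes and of direct moves, such that:*

*(i) there are at most $CN/L$ direct moves, of total length at most $C\eta N$;*

*(ii) each operation lies inside a tile or is a single step between tiles, and the latter steps are exactly those of a simple run.*

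PROOF. Start with the run of Lemma 3.2(a), written as atoms and single steps. Cut each robot's path whenever it changes tiles. Within each passage through a tile, cut it again after every $L$th visit to a block. Call the pieces *legs*.

Legs are vertex-disjoint, consist of whole visits to blocks, and meet at most $L$ blocks each. A tile has at most $4L+k$ passages and at most $L^2$ block visits. So it has at most $6L$ legs.

Apply Lemma 4.2 in each tile, removing at most $C\eta L$ legs. Delete the tracks and internal steps of each removed leg, and replace them by one direct move of length at most $2L$. The remaining itineraries are feasible, as the original run shows. Different components have no block in common.

Now apply the merging rule. The zones are the cell sets of the components and of the individual removed legs. A component with $j\le w/3$ legs is entered or left at most $2j$ times, so it yields at most $3j$ episodes. Each step of these episodes enters a distinct cell sampled by their atoms. They therefore form a thread, and the tile has at most $18L$ episodes. Steps between zones become direct moves, at most one per leg.

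Group threads of equal type into bundles. Fewer than $K\theta^w$ threads remain in each tile, and they contain at most $\eta L$ legs and $\eta L$ episodes. Discard them, replacing each of their episodes by at most $k$ direct moves. This proves (i) and (ii). The retained steps are steps of the original run, so the budgets hold.

Only blocks met by removed or discarded legs have changed itineraries. There are at most $C\eta N$ such blocks, and they add at most $Cr^2\eta N=C\varepsilon N$ to the loss. Replacing $v_B$ by $u_B$ adds at most $\varepsilon$ per block. ∎

The plans of Lemma 4.3 can thus be toured cheaply with $K$ copies of each job. The next section finds plans that are at least as good and can be toured with one copy at $O(\eta N/K)$ cost.

## 5. DYNAMIC PROGRAMMING

### 5.1 Single Robot

A move from $x$ to $y$ has *charge* $\mathbf 1_y-\mathbf 1_x$. For a vector $c$ on $\mathcal X$ with sum zero, let $\|c\|$ be the minimum cost of a grid flow with charge $c$. This is a norm. For integer $c$, it is attained by a collection of walks and is computable in polynomial time. Let $a_T$ be the total charge of the jobs in tile $T$.

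Let $m'$ be the least power of two with $m'\ge(\log N)/\eta$. For a square $Q$ of side $s\ge L$, list its boundary cells cyclically as $y_1,\ldots,y_p$, and put $h=\max(K,s/m')$. Let $\mathcal C_Q$ be the set of zero-sum vectors supported on $y_h,y_{2h},\ldots$ and $y_p$ whose entries, except at $y_p$, lie in $\{0,\pm h/K\}$. These vectors are integral, and $|\mathcal C_Q|\le3^{4m'}=N^{O(1/\eta)}$.

A *labeling* chooses $e_Q\in\mathcal C_Q$ for each such square, with $e_{\mathcal X}=0$. Its *defect* is

$$\Delta=\sum_{\text{tiles }T}\|a_T-e_T\|+\sum_{Q:\,s>L}\Big\|e_Q-\sum_{Q'\text{ child of }Q}e_{Q'}\Big\|.$$

LEMMA 5.1. *Plans with a labeling of defect $\Delta$ have a circuit of cost at most $\Delta+C\eta N/K$, computable in polynomial time. The plans of Lemma 4.3 have a labeling with $\Delta\le C\eta N/K$.*

PROOF. Telescoping gives $\|\sum_Ta_T\|\le\Delta$. So the jobs can be balanced by walks between their endpoints of total length at most $\Delta$. Add a closed walk through the lattices of all tiles, of length at most $CNm/L\le C\eta N/K$. The resulting directed multigraph is connected and balanced. An Euler tour of it is a circuit.

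For the second claim, let $c_Q^\circ$ be the total charge of the operations of $W$ inside $Q$. Lemma 4.3(i) and the rounding of episodes give

$$\sum_T\|Ka_T-c_T^\circ\|\le C\eta N+CN/m\le C\eta N.$$

At most $2s$ steps pass between the children of $Q$, so $\|c_Q^\circ-\sum_{Q'}c_{Q'}^\circ\|\le2s$.

The charge $c_Q^\circ$ comes from entries, exits, and the two endpoints of the whole path. Form $c_Q$ by moving those two endpoints, when they lie in $Q$, to $y_p$. These changes have total norm at most $CS$ over all squares. Now $c_Q$ is supported on the boundary, $|c_Q(y_j)|\le1$ for $j<p$, and $c_{\mathcal X}=0$.

For $0\le j<p$, let $F(j)=\sum_{i\le j}c_Q(y_i)$ and

$$\hat F(j)=h\big\lfloor F(h\lfloor j/h\rfloor)/h\big\rfloor .$$

Then $|F-\hat F|\le2h$. Also, $\hat F$ changes only at multiples of $h$, and then by $0$ or $\pm h$. So $\hat F$ gives the partial sums of $Ke_Q$ for some $e_Q\in\mathcal C_Q$, with $e_{\mathcal X}=0$. Transport along the boundary gives $\|c_Q-Ke_Q\|\le8sh$.

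There are $N/s^2$ squares of side $s$. By the triangle inequality,

$$K\Delta\le C\eta N+CS+C\sum_{s=L,2L,\ldots,S}\frac N{s^2}\,s\Big(K+\frac s{m'}\Big)\le C\eta N.\qquad∎$$

The algorithm works up the quadtree. For each square $Q$, label $e_Q$, step count at most $n$, and accumulated defect at most $C\eta N/K$, it stores the least loss of plans in $Q$. At tiles, it enumerates plans. At larger squares, it enumerates entries of the four children.

By Lemmas 4.3 and 5.1, the best entry at the root has loss at most $V^*+C\varepsilon N$. Lemmas 5.1 and 4.1 turn it into the required policy. The time is $f(\varepsilon)N^{O(1/\eta)}$, and $1/\eta=O(\varepsilon^{-5}\log^2(1/\varepsilon))$. This proves Theorem 2.2 for $k=1$.

### 5.2 Robot Teams

A job may need several robots at once, so balancing charges no longer suffices. Instead, we count the ways in which joint moves are combined.

A *symbol* of a square $Q$ of side $s\ge L$ is a nonempty set of robots, each with a start and an end cell on the lattice of $Q$. There are at most $\theta$ symbols per square. Each job *produces* its type, which is a symbol of its tile. Each square also has at most $C\theta^2$ *rules*:

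- **Walk** produces a symbol. Its cost is the total distance from the start cells to the end cells.
- **Lift**, for $s>L$, consumes a symbol of a child and produces its rounding to the lattice of $Q$. Its cost is $4ks/m$.
- **Join** consumes two symbols and produces their concatenation. Each robot common to both must end the first where it starts the second. Its cost is zero.
- **Close** consumes a symbol. Its cost is $4ks$.

A *tally* assigns nonnegative integer multiplicities to the rules so that, counting each job once, every symbol is produced as often as it is consumed. It is *complete* if every Close rule is used. The passage from counts to derivation trees below follows a standard idea for context-free grammars [5].

LEMMA 5.2. *A complete tally of cost $t$ yields a circuit of cost at most $t+CN/L$. The plans of Lemma 4.3 have a complete tally of cost at most $C\eta N/K$, with all multiplicities at most $CN$.*

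PROOF. Match the productions of each symbol to its consumptions. Every job and every rule instance other than Close then has one parent, its consumer. Following parents leads to a Close instance or to a cycle.

Suppose that an instance on a cycle produces the symbol $e$. Exchange its parent with that of a producer of $e$ whose parent is Close. Such a producer exists by completeness. The exchange destroys the cycle and creates none. Repeating this gives a forest rooted at Close instances.

By induction, each subtree producing a symbol describes a piece of tour that takes the symbol's robots from their start cells to their end cells. It performs the jobs in the subtree, and its transit is at most the cost of its rules.

Let the team walk together through the lower-left corners of all tiles and return, at cost $CN/L$. These include the lower-left corner of every larger square. At the corner of $Q$, execute each tree closed in $Q$. The Close cost pays for walking to its start cells and back from its end cells. This is a circuit.

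For the second claim, we first balance the rules against $K$ copies of each job. Apply the merging rule to $W$ for $s=L,2L,\ldots,S$ in turn, with the squares of side $s$ as zones. Label each operation inside a square by its rounded symbol.

For $s=L$, episodes are jobs and direct moves use Walk. By Lemma 4.3(i), the total cost is at most $C\eta N+CN/m$.

For $s>L$, merged operations of children use Lift, and steps between children use Walk at cost at most $s/m$. At every level, the merging itself uses Join. By Lemma 4.3(ii), a square of side $s$ has at most $8s+1$ merged operations. At most $2s$ steps pass between its children. So each level costs at most $CN/m$.

Close the final operation at the root. The total cost is at most

$$C\eta N+CN(\log N)/m+4kS\le C\eta N,$$

and no rule is used more than $CN$ times.

Now divide all multiplicities by $K$ and round down. Each job is then counted exactly once. The symbols of each square have total imbalance at most $C\theta^2$. Repair it with Walk and Close rules, and add one further Walk and Close for each symbol. This costs at most $C\theta^2s$ per square, hence at most $C\theta^2N/L\le C\eta N/K$ overall. ∎

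The algorithm again works up the quadtree. An entry for $Q$ records the surplus of each of its symbols, the $k$ step counts, and the accumulated cost. It stores the least loss with these values.

At each square, enumerate all rule multiplicities up to $CN$, with every Close rule used. At tiles, also enumerate the plans. At larger squares, require the Lift rules to consume exactly the children's surpluses. At the root, require zero surplus, at most $n$ steps per robot, and cost at most $C\eta N/K$.

Lemmas 4.3, 5.2, and 4.1 give the required policy. The time is $N^{O(\theta^2)}\exp(O(L^2\log L))$, which is quasi-polynomial. For every $k$, executing the policy needs only the fixed schedule, the block policies, and kriging. This completes the proof of Theorem 2.2. ∎

## 6. DISCUSSION

Two examples show that the guarantee needs both adaptivity and approximation.

**Non-adaptive paths can lose $\Omega(N)$.** Take one robot and a simple route of length $n$ with $G=\Theta(N)$ turns $a\to b\to d$. Choose the turns to lie in disjoint $2\times2$ patches whose fourth cell $c$ is off the route. Let all $Z_x$ be independent standard Gaussians, except that in each patch

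$$Z_b=Z_a+\xi_b,\qquad Z_c=-Z_a+\xi_c,$$

with independent standard Gaussian $\xi_b,\xi_c$. Give the cells $b,c$ a small constant weight $\alpha$, the other route cells weight $1$, and all remaining cells weight $0$. Assumptions (A1)–(A3) hold.

An adaptive robot passes through whichever of $b,c$ has the larger conditional mean. Its loss is at most $\alpha Ge(e-1)$.

A fixed path that misses $j$ cells of weight $1$ also misses at least $G-j$ cells of weight $\alpha$. Even given all other cells, each of the latter costs $\alpha e^3(e-1)$ in expectation. Each of the former costs at least as much when $\alpha$ is small. So every non-adaptive policy loses at least $\alpha Ge^3(e-1)$.

**Exact planning is NP-hard.** Take $\mu=0$, $\Sigma=I$, weights in $\{0,1\}$, and one robot starting on a cell of weight $1$. Let $n+1$ be the number of such cells. Then $V^*=0$ exactly when they have a Hamiltonian path from the start. Deciding this is NP-hard [8].

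The results have several limits. The constants are far too large for direct implementation. The additive guarantee says little when the robots can sample only $o(N)$ cells. The computed policy may make $\varepsilon N$ revisits, while the benchmark makes none. We do not compare against policies that cross their own tracks freely, because Lemma 4.2 requires disjoint paths. Polynomial planning time for $k\ge2$ remains open.

## 7. CONCLUSIONS

For $\ell$GPs on a grid that satisfy (A1)–(A3), near-optimal MASP policies do not require an exponentially large observation tree. A fixed wide-area route with adaptive moves inside small blocks comes within any prescribed error per cell of the optimum. If a few revisits are allowed, such a policy can be computed under the original travel budgets, in polynomial time for one robot and in quasi-polynomial time for any fixed team.
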